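# Limits of Improvement on the Oracle Estimator for Clayton–Oakes Failure Time Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the oracle estimator of Cai, Fan, Li and Zhou for the marginal hazards model can be improved in the design used to evaluate it. The design has Clayton–Oakes failure times with parameter $\theta$, independent normal covariates and mutually independent censoring times. Large-sample variances are compared as $\theta\to0$, the limit of strong dependence.

For contrasts orthogonal to the regression vector $\beta$, which govern ratios of coefficients, the oracle variance does not depend on $\theta$. With exponential margins and uniform censoring, the best martingale estimating equation with weights depending on time and covariates has variance asymptotic to an explicit multiple of $1/\log(1/\theta)$. If the censoring times are recorded or their distribution is known, an explicit weight that also uses them achieves order $\theta^2$ without modelling the dependence. For four failure times per cluster, this is in the limit within a factor 1.32 of the bound for a known copula.

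The length of $\beta$ admits no such gain. Its efficiency bound converges to the bound for a Weibull shape parameter with one censored observation per cluster. This gives the exact limit of the smallest attainable approximate model error.

*Key Words and Phrases:* Clayton–Oakes distribution, efficiency bound, marginal hazards model, model error, oracle estimator, weighted estimating equations.

## 1 Introduction

A selection procedure with the oracle property performs as well as an estimator that is told the true model. The value of this property depends on how good that estimator is. Cai, Fan, Li and Zhou (2005) proved the oracle property for the SCAD-penalized pseudo-partial likelihood with multivariate failure times. Their oracle is the working independence estimator of Wei, Lin and Weissfeld (1989). They evaluated it by its model error under Clayton–Oakes dependence, normal covariates and uniform censoring. We ask how much better any estimator can do in this design when the dependence is strong.

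The usual way to improve on working independence is to weight the marginal martingale residuals (Cai and Prentice, 1995, 1997; Fan, Zhou, Cai and Chen, 2009). Gray and Li (2002) computed optimal piecewise constant weights numerically, and found little gain over simpler approaches except under extreme dependence. The closest work is Chen, Chen and Ying (2010), who studied general linear combinations of martingale residuals and showed that the possible gain over working independence is unbounded. Likelihood methods such as that of Glidden and Self (1999) use the dependence fully, but assume its form.

To our knowledge, this literature gives neither the rate at which optimal weighting gains under strong dependence nor the corresponding limits for all estimators. We obtain both, with cluster size fixed, covariates independent across cluster members, and $n\to\infty$ before $\theta\to0$. In the design above, the optimal weights based on time and covariates gain only a factor of order $\log(1/\theta)$ for the direction of $\beta$. A factor of order $\theta^{-2}$ is available when the censoring times are recorded or their law is known, and no more is possible. For the length of $\beta$ the gain is bounded, and we find the exact limiting variance. Throughout, weights are nonrandom functions that may be tuned to the true distribution.

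Several devices are borrowed. The use of potential censoring times appears in Fine and Gray (1999), and their imputation in Ruan and Gray (2008). Comparing cluster members over a common uncensored range is the idea of Honoré's (1992) trimmed estimators. The separation of direction from length under normal covariates is familiar from Li and Duan (1989). The role of power transformations of the cumulative hazard is familiar from Ridder (1990).

Section 2 defines the competing estimators and states the results. Section 3 gives the weight that attains order $\theta^2$, Section 4 treats model error, and Section 5 discusses limitations. The Appendix contains the conditions and all proofs.

## 2 Efficiency Bounds for the Marginal Hazards Model

We observe $n$ independent, identically distributed clusters with $K$ subjects and $J$ failure types. Index the $m=JK\ge2$ members of a cluster by $r$, and let $j(r)$ be the type of member $r$. Given all covariates $X$ of the cluster, the failure time $T_r$ has hazard

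$$h_r(t\mid X)=h_{0j(r)}(t)e^{\eta_r},\qquad \eta_r=\beta^Tx_r,\quad\beta\ne0. \tag{2.1}$$

Here $x_r\in\mathbb R^d$ consists of the covariates in the fitted model, which may be the true model or any larger one. Deleted covariates remain part of $X$. Let $C=(C_1,\dots,C_m)$ be the censoring times, $Z_r=T_r\wedge C_r$ and $\delta_r=I(T_r\le C_r)$.

Write $\Lambda_j$ for the cumulative baseline hazard. Define the standardized time $T_r^*=\Lambda_{j(r)}(T_r)e^{\eta_r}$, and define $C_r^*$ and $Z_r^*$ likewise. The Clayton–Oakes law is

$$P(T_1^*>u_1,\dots,T_m^*>u_m\mid X)=\Big(\sum_re^{u_r/\theta}-m+1\Big)^{-\theta}. \tag{2.2}$$

We evaluate estimators under (2.2), with the $x_r$ independent $N(0,\Sigma)$ and the $C_r$ independent of each other and of everything else. These are Conditions A–C of the Appendix. The estimators rely on (2.1) but not on (2.2).

### 2.1 Weighted Estimating Equations

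For vector weights $\mathbf w_r(t)=\mathbf w_r(t,X,C)\in\mathbb R^d$, consider

$$\Psi_n(\beta)=\sum_{i=1}^n\sum_{r=1}^m\delta_{ir}\{\mathbf w_{ir}(Z_{ir})-\bar{\mathbf w}_{n,j(r)}(Z_{ir};\beta)\}. \tag{2.3}$$

Here $\bar{\mathbf w}_{n,j}(t;\beta)$ averages the weights over the type $j$ risk set, in proportion to $e^{\beta^Tx}$. The estimator is one Newton step for $\Psi_n=0$ from a root-$n$ consistent initial value. The choice $\mathbf w_r=x_r$ gives the pseudo-partial likelihood score.

Influence functions are easiest to describe on the standardized scale. Put $M_r(u)=\delta_rI(Z_r^*\le u)-Z_r^*\wedge u$. For scalar weights $w=\{w_r(u,X,C)\}$, define

$$\psi(w)=\sum_r\int w_r\,dM_r,\qquad \langle w,w'\rangle=E\sum_r\int_0^{C_r^*}w_rw_r'e^{-u}du.$$

Let $\mathcal H$ be the resulting Hilbert space. Then $E\psi(w)^2\le m\langle w,w\rangle$. Perturbing $\beta$ in direction $b$ and the log baseline hazards by $a_j\{\Lambda_j(t)\}$ gives member $r$ the score $\int\zeta_r^{b,a}dM_r$, where

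$$\zeta_r^{b,a}(u)=b^Tx_r+a_{j(r)}(ue^{-\eta_r}).$$

Call $w$ *calibrated* for $c\in\mathbb R^d$ if $\langle w,\zeta^{b,a}\rangle=c^Tb$ for all $\zeta^{b,a}\in\mathcal H$. We compare four variances for estimating $c^T\beta$.

- $V_I(c)$ is the working independence sandwich variance. For the true model, it is the oracle variance.
- $V_X(c)$ is the infimum of $E\psi(w)^2$ over calibrated weights that do not depend on $C$.
- $V_C(c)$ is the same infimum over all calibrated weights.
- $V_*(c)$ is the efficiency bound when the dependence is unspecified.

Precisely, $V_*(c)$ is the supremum of $(c^Tb)^2/ES^2$ over one-dimensional submodels of (2.1) that are differentiable in quadratic mean, keep the law of $(X,C)$ and the independence of censoring fixed, and have marginal scores as above. Here $S$ is the score of $(X,C,Z,\delta)$. By the convolution and local asymptotic minimax theorems (van der Vaart, 1998, Chapter 25), $V_*$ is a lower bound for the variance of any regular estimator and for the local minimax risk of any estimator. Since $E\{\psi(w)S\}=c^Tb$ for calibrated $w$,

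$$V_*\le V_C\le V_X\le V_I.$$

Call a weight *simple* if each $\mathbf w_r$ is a finite sum of terms $I(t_1<t\le t_2)g(X,C)$, with $g$ bounded and $P(C_r\ge t_2)>0$.

**Proposition 2.1** *Assume (2.1) and Conditions A and C, with arbitrary within-cluster dependence. For a simple weight with nonsingular limiting derivative matrix, the estimator of $c^T\beta$ is asymptotically linear with influence function $\psi(w)$, for a calibrated $w$. Given a basis $c_1,\dots,c_d$, simple weights come arbitrarily close to all the $V_C(c_i)$ simultaneously. Simple weights free of $C$ do the same for the $V_X(c_i)$.*

### 2.2 Asymptotic Properties under Strong Dependence

Let $R(u)=\{r:C_r^*\ge u\}$. Let $U$ be a unit exponential variable independent of $(X,C)$, and put $N=|R(U)|$. Then $EN$ is the expected number of observed failures in a cluster.

Call $c$ a *direction contrast* if $c^T\beta=0$, and normalize it by $c^T\Sigma^{-1}c=1$. The gradient of a ratio of coefficients is a multiple of such a contrast. So is the coordinate vector of a covariate whose coefficient is zero.

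**Theorem 2.1** *Assume Conditions A–C and let $c$ be a direction contrast. Then $V_I(c)=1/EN$ for every $\theta$. Suppose further that, for some $\alpha>0$ and $\kappa_{0j}\in(0,\infty)$,*

$$P\{\Lambda_{j(r)}(C_r)<t\}\sim t^\alpha/\kappa_{0j(r)}\qquad(t\downarrow0). \tag{2.4}$$

*As $\theta\to0$, the following hold.*

*(i) If $\alpha=1$, then with $\kappa_r=\kappa_{0j(r)}e^{\eta_r}$,*

$$V_X(c)\sim\frac{3}{2q\log(1/\theta)},\qquad q=E\Big(\sum_r\kappa_r-\frac{\sum_r\kappa_r^2}{\sum_r\kappa_r}\Big).$$

*(ii) If $\alpha<1$, then $V_X(c)\asymp1$. If $\alpha>1$, then $V_X(c)\asymp\theta^{2(\alpha-1)/(\alpha+2)}$.*

Constant baseline hazards $\lambda_{0j}$ with censoring uniform on $(0,\tau)$ give case (i), with $\kappa_{0j}=\tau\lambda_{0j}$. The logarithm has a simple source. Residuals of two members cancel unless exactly one of them has been censored, which has probability of order $u$ at standardized time $u$. Information therefore accumulates as $\int du/u$. Differences between the failure times cut this integral off at $u\asymp\theta^{2/3}$.

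For no $\alpha$ do these weights reach the order $\theta^2$ of the next theorem. Define

$$\nu=E\{U^2(N-1)_+\},\qquad \nu_*=E\Big\{U^2\frac{N(N-1)}{N+1}\Big\}.$$

**Theorem 2.2** *Assume Conditions A–C and let $c$ be a direction contrast. Then*

$$V_C(c)\le\frac{\pi^2\theta^2}{6\nu}\quad\text{for every }\theta>0,\qquad\liminf_{\theta\to0}\frac{V_*(c)}{\theta^2}\ge\frac1{\nu_*}.$$

*The upper bound holds for the single weight (3.1), which does not involve $\theta$. The lower bound holds even when the copula and the baseline hazards are known. In particular,*

$$\limsup_{\theta\to0}\frac{V_C(c)}{V_*(c)}\le\frac{\pi^2m}{6(m+1)}.$$

The last constant is below 1.10 for pairs and below 1.32 for $m=4$. Thus knowing the dependence is worth only a small constant factor for the direction of $\beta$. Under (2.4), leaving the censoring times out of the weights costs an unbounded factor.

The remaining contrasts behave differently. Define

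$$I_W=\min_\gamma E\{(\log U-\gamma)^2I(N\ge1)\}\le\operatorname{var}(\log U)=\pi^2/6. \tag{2.5}$$

This is the information for the log shape parameter of a Weibull distribution with unknown scale, from one observation $U$ censored at $\max_rC_r^*$.

**Theorem 2.3** *Assume Conditions A–C and let $c\in\mathbb R^d$.*

*(i) There is $k_m>0$, depending only on $m$, such that $V_*(c)\ge k_m(c^T\beta)^2$ for all $\theta>0$. This holds even when the copula is known.*

*(ii) With the copula unspecified,*

$$\lim_{\theta\to0}V_*(c)=\lim_{\theta\to0}V_C(c)=\frac{(c^T\beta)^2}{I_W}\ge\frac6{\pi^2}(c^T\beta)^2.$$

Hence the efficiency bound tends to zero exactly when $c^T\beta=0$. At perfect dependence, the quantities $\Lambda_{j(r)}(T_r)e^{\beta^Tx_r}$ agree within a cluster. They still agree if $(\Lambda_j,\beta)$ is replaced by $(\Lambda_j^{1+t},(1+t)\beta)$. The power $1+t$ must therefore be learned from the single common value in each cluster. For every fixed cluster size, the limiting variance for $\log|\beta|$ is at least $6/\pi^2$.

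## 3 The Weight and Other Practical Considerations

**A Weight for Direction Contrasts**

Put $z_r=c^T\Sigma^{-1}x_r$, and let $\bar z(u)$ be the average of the $z_r$ over $R(u)$. The weight in Theorem 2.2 is

$$w_r(v)=\int_v^\infty e^{v-u}g_r(u)\,du,\qquad g_r(u)=\nu^{-1}u\{z_r-\bar z(u)\}I(u\le C_r^*). \tag{3.1}$$

Its estimating function reduces to

$$\psi(w)=-\frac1\nu\sum_r\int_0^{Z_r^*}u\{z_r-\bar z(u)\}\,du.$$

At each time, this compares the members still at risk with the members still under potential follow-up. It vanishes when the $T_r^*$ coincide, whatever the censoring pattern.

As censoring becomes light, $EN\to m$ and $\nu\to2(m-1)$. The guaranteed variance ratio of the oracle to this estimator then tends to $12(m-1)/(m\pi^2\theta^2)$. This is about 14.6 at the values $m=4$, $\theta=0.25$ used by Cai et al.

**Unrecorded Censoring Times**

Under administrative censoring, $C_r$ is known for every member. Otherwise, suppose that its distribution is known. Whenever $\delta_r=1$, draw $C_r$ from that distribution conditioned on $C_r\ge Z_r$. By Condition C, the completed data have exactly the law of $(X,C,Z,\delta)$, whatever the regression coefficients, baseline hazards and dependence. All our results therefore apply to them.

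**Use after Selection**

If a selector such as SCAD finds the true model with probability tending to one, refitting by (2.3) has the limit distribution of the true-model fit. The weight (3.1) requires working values of $\beta$, $\Lambda_j$ and $\Sigma$, and the stated variance corresponds to correct values. By Proposition 2.1, a simple weight built from wrong values affects only the variance, provided its derivative matrix is nonsingular.

## 4 Model Error in the Simulation Design

Apart from a baseline constant, the approximate model error of Cai et al. is $(\hat\beta-\beta)^T\Omega(\hat\beta-\beta)$. With $\sigma^2=\beta^T\Sigma\beta$,

$$\Omega=E(xx^Te^{-2\beta^Tx})=e^{2\sigma^2}(\Sigma+4\Sigma\beta\beta^T\Sigma).$$

Take $c_0=\Sigma\beta/\sigma^2$, and direction contrasts $c_1,\dots,c_{d-1}$ that are orthonormal with respect to $\Sigma^{-1}$. Then

$$e^{-2\sigma^2}\Omega=\sigma^2(1+4\sigma^2)c_0c_0^T+\sum_{i\ge1}c_ic_i^T.$$

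We measure performance by the mean of the limit distribution of $ne^{-2\sigma^2}$ times the approximate model error. The four variances of Section 2 give

$$\mathcal R_\bullet=\sigma^2(1+4\sigma^2)V_\bullet(c_0)+\sum_{i\ge1}V_\bullet(c_i).$$

No regular estimator does better than $\mathcal R_*$, and $\mathcal R_C$ is approached by the estimators of Proposition 2.1. Since $c_0^T\beta=1$, Theorems 2.1 and 2.3 give the following.

**Corollary 4.1** *Under Conditions A–C,*

$$\lim_{\theta\to0}\mathcal R_*=\lim_{\theta\to0}\mathcal R_C=\frac{\sigma^2(1+4\sigma^2)}{I_W},\qquad\liminf_{\theta\to0}\mathcal R_I\ge\frac{\sigma^2(1+4\sigma^2)}{I_W}+\frac{d-1}{EN}.$$

The optimal limit is positive and $\mathcal R_I$ is bounded in $\theta$. The oracle's model error can therefore be reduced only by a bounded factor, although its variance for ratios can be reduced without bound. For the coefficients of Cai et al., $\sigma^2\approx1.75$, so the optimal limit is at least $6\sigma^2(1+4\sigma^2)/\pi^2\approx8.5$.

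The optimal limit also does not involve $d$. As $\theta\to0$, a suitably weighted fit of the *full* model matches the bound for estimators that know the true model. It is strictly better than the working independence oracle whenever at least two coefficients are nonzero.

## 5 Concluding Remarks

In the design of Cai et al., the variance for the direction of $\beta$ has three distinct orders. It is constant for the oracle, of order $1/\log(1/\theta)$ for the best weights based on time and covariates, and of order $\theta^2$ at the optimum. For the length of $\beta$, a cluster is ultimately worth one Weibull observation.

We have not treated sequences $\theta_n\to0$, estimated weights, or imputation from an estimated censoring distribution. The constants for direction contrasts use the normality and independence of the covariates. The weights approaching the limit in Theorem 2.3 come from a projection argument and are not in closed form. Finally, Theorem 2.2 locates the constant in $V_*$ only within the stated factor.

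## Appendix

For functions on $(0,\infty)$, write $(f,g)=\int fge^{-u}du$ and $\|f\|^2=(f,f)$. Put $L\omega(u)=\omega(u)-\int_0^u\omega$. Then $L\omega(T_r^*)$ is the integral of $\omega$ against the uncensored martingale, so it has mean zero and $L$ is an isometry. In particular, if $\Delta(u)=\int_0^u\Delta'$ with $\|\Delta'\|<\infty$, then

$$\|\Delta'-\Delta\|=\|\Delta'\|,\qquad\|\Delta\|\le2\|\Delta'\|. \tag{A.1}$$

**Regularity conditions:**

(A) The $x_r$ are independent $N(0,\Sigma)$ vectors, $\Sigma$ is positive definite, $\beta\ne0$, and $m\ge2$ is fixed. Each $\Lambda_j$ is an absolutely continuous increasing bijection of $[0,\infty)$.

(B) The joint law is (2.2). Only $\theta$ varies in the limits.

(C) The $C_r$ are positive, mutually independent, independent of $(X,T_1,\dots,T_m)$, and identically distributed within each type. The essential supremum $\tau_j$ of $\Lambda_j(C_r)$ for type $j$ is finite.

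We realize (2.2) as $T_r^*=\theta\log(1+\xi_r/Q)$. Here the $\xi_r$ are unit exponentials and $Q$ is gamma with shape $\theta$, all independent of each other and of $(X,C)$. We may take $Q=Q_\theta e^{-U/\theta}$, where $Q_\theta$ is the gamma$(1+\theta)$ quantile of an independent uniform variable. Then, almost surely as $\theta\to0$,

$$T_r^*\to U,\qquad\exp\{(T_r^*-T_l^*)/\theta\}\to\xi_r/\xi_l. \tag{A.2}$$

Define

$$\mathcal E(f)=E\operatorname{var}\{f(T_1^*)\mid Q\}=\tfrac12E\{f(T_1^*)-f(T_2^*)\}^2\le\|f\|^2.$$

For mean-zero $f_r$ with sum $F$, conditional independence given $Q$ yields

$$E\Big\{\sum_rf_r(T_r^*)\Big\}^2=\|F\|^2-\mathcal E(F)+\sum_r\mathcal E(f_r). \tag{A.3}$$

This is at least $\sum_r\mathcal E(f_r)$. It is also at least $\|F\|^2/m$, because $\mathcal E(F)\le m\sum_r\mathcal E(f_r)$.

**Lemma A.1** *(a) If $f$ is absolutely continuous on bounded intervals, then $\mathcal E(f)\le(\pi^2/6)\theta^2\|f'\|^2$. For every $f$ with $\|f\|<\infty$, $\mathcal E(f)\to0$ as $\theta\to0$.*

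*(b) If $\Delta$ is continuously differentiable on $[0,\infty)$, has bounded support and satisfies $\Delta(0)=0$, then for $\|\omega\|<\infty$,*

$$(\omega,\Delta')^2\le\mathcal E(L\omega)\{\|\Delta'\|^2+(1+\theta)\theta^{-2}\|\Delta\|^2\}.$$

**Proof.** (a) We may assume $\|f'\|<\infty$. Writing $f(T^*)=f(0)+\int f'(u)I(T^*>u)du$ gives $\mathcal E(f)=\iint f'(u)f'(v)k_\theta(u,v)\,du\,dv$, where

$$k_\theta(u,v)=e^{-(u\vee v)}-(e^{u/\theta}+e^{v/\theta}-1)^{-\theta}.$$

Dropping the $-1$ and using $1-e^{-y}\le y$, we find

$$0\le k_\theta(u,v)\le\theta e^{-(u\vee v)}\log(1+e^{-|u-v|/\theta}).$$

Since $\int_0^\infty\log(1+e^{-y})dy=\pi^2/12$, it follows that $\int k_\theta(u,v)dv\le(\pi^2/6)\theta^2e^{-u}$. Now use $2|f'(u)f'(v)|\le f'(u)^2+f'(v)^2$. The convergence follows by smooth approximation and $\mathcal E(f)\le\|f\|^2$.

(b) The conditional density of $T_1^*$ is

$$p(u\mid Q)=\theta^{-1}Qe^{u/\theta}\exp\{-Q(e^{u/\theta}-1)\}.$$

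A change of variables shows that $Y=Qe^{T_1^*/\theta}$ is gamma$(1+\theta)$ and independent of $T_1^*$. Define

$$S=\frac{\partial_u\{\Delta(u)p(u\mid Q)\}}{p(u\mid Q)}\bigg|_{u=T_1^*}=(L\Delta')(T_1^*)+\Delta(T_1^*)\frac{1+\theta-Y}{\theta}.$$

The first expression gives $E(S\mid Q)=0$. The second gives $E\{S\,L\omega(T_1^*)\}=(\omega,\Delta')$ and $ES^2=\|\Delta'\|^2+(1+\theta)\theta^{-2}\|\Delta\|^2$. Centre $L\omega(T_1^*)$ at its conditional mean given $Q$ and apply the Cauchy–Schwarz inequality. ∎

**Proof of Proposition 2.1.** The expansion follows the argument of Spiekerman and Lin (1998), with $C$ included among the baseline variables. Work on the original time scale, and let $\bar{\mathbf w}_j$ be the limit of $\bar{\mathbf w}_{n,j}$. At the true $\beta$,

$$n^{-1/2}\Psi_n=n^{-1/2}\sum_i\psi_i(\mathbf w-\bar{\mathbf w})-\sum_r\int(\bar{\mathbf w}_{n,j(r)}-\bar{\mathbf w}_{j(r)})\,d\Big(n^{-1/2}\sum_iM_{ir}\Big).$$

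For simple weights, the limiting risk-set denominators are bounded away from zero on the relevant intervals. Each integrand therefore tends uniformly to zero and has total variation $O_P(1)$. For each $r$, the integrator converges weakly to a continuous Gaussian process. Approximating it by a step function and integrating the remainder by parts shows that the integral is $o_P(1)$.

By the uniform law of large numbers, $-n^{-1}\partial\Psi_n/\partial\beta$ converges, uniformly on shrinking neighbourhoods, to $A_{\mathbf w}=\langle\mathbf w-\bar{\mathbf w},x^T\rangle$. The influence function is thus $\psi(w)$ with $w=c^TA_{\mathbf w}^{-1}(\mathbf w-\bar{\mathbf w})$. Centring is the orthogonal projection onto the complement of $\{\zeta^{0,a}\}$, so $w$ is calibrated.

Conversely, stack nearly optimal calibrated weights for $c_1,\dots,c_d$. They are already centred, and their derivative matrix has rows $c_i^T$. Simple weights are dense in $\mathcal H$, and those free of $C$ are dense in the corresponding subspace. Centring, $A_{\mathbf w}$ and $E\psi(w)^2$ are all continuous on $\mathcal H$, which proves the last two assertions. ∎

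In the next two proofs, $z_r=c^T\Sigma^{-1}x_r$ and $\eta=(\eta_1,\dots,\eta_m)$. For a direction contrast, the $z_r$ are independent standard normal variables, independent of $(\eta,C,T^*)$, and

$$E(z_rx_l\mid\eta,C)=cI(r=l). \tag{A.4}$$

Any weight that is linear in the $z_r$, with coefficients depending on $(u,\eta,C)$, is therefore orthogonal to all $\zeta^{0,a}$.

**Proof of Theorem 2.1.** The working independence weight is calibrated and has the form $\zeta^{b,a}$. These properties determine it, because the difference of two such weights is orthogonal to itself. By (A.4), $w_r=z_r/EN$ has both properties. Its cross terms have mean zero, so $V_I(c)=1/EN$.

Now let $w$ be free of $C$. Put $G_r(u)=P(C_r^*<u\mid X)$, $\bar G_r=1-G_r$ and $\omega_r=w_r\bar G_r$. Given $(X,T^*)$, the terms $\int w_rdM_r$ are independent with means $L\omega_r(T_r^*)$. Hence $E\{\psi(w)^2\mid X\}=v_1+v_2$, where

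$$v_1=E\Big[\Big\{\sum_rL\omega_r(T_r^*)\Big\}^2\Bigm|X\Big],\qquad v_2=\sum_r\int_{\bar G_r>0}\omega_r^2\frac{G_r}{\bar G_r}e^{-u}du. \tag{A.5}$$

Let $\theta\le1$ and define

$$\kappa_r=\kappa_{0j(r)}e^{\alpha\eta_r},\qquad\mu=\frac{\sum_r\kappa_rz_r}{\sum_r\kappa_r},\qquad\varepsilon=\theta^{2/(\alpha+2)}.$$

By (2.4) and Condition C, $u^\alpha\bar G_r(u)/G_r(u)$ is bounded by a constant times $\kappa_r$ and tends to $\kappa_r$ as $u\downarrow0$. Also,

$$E\Big\{\sum_r\kappa_r(z_r-\mu)^2\Bigm|\eta\Big\}=\sum_r\kappa_r-\frac{\sum_r\kappa_r^2}{\sum_r\kappa_r}=:q(\eta).$$

*Lower bounds.* Calibration with $b=\Sigma^{-1}c$ and $a=0$ gives $1=E\sum_rz_r(\omega_r,1)$. For $\Delta$ as in Lemma A.1(b), split the sum as

$$\mu\Big(\sum_r\omega_r,1\Big)+\sum_r(z_r-\mu)(\omega_r,\Delta')+\sum_r(z_r-\mu)(\omega_r,1-\Delta').$$

Put

$$B_\Delta=\|\Delta'\|^2+2\theta^{-2}\|\Delta\|^2,\qquad\ell_r=\int(1-\Delta')^2\frac{\bar G_r}{G_r}e^{-u}du.$$

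By (A.3), Lemma A.1(b) and the Cauchy–Schwarz inequality, the squares of the three terms are at most

$$m\mu^2v_1,\qquad B_\Delta v_1\sum_r(z_r-\mu)^2,\qquad v_2\sum_r(z_r-\mu)^2\ell_r.$$

Since $|\mu|\le\max_r|z_r|$, a further application of Cauchy–Schwarz gives

$$\frac1{V_X(c)}\le O(1+B_\Delta)+E\sum_r(z_r-\mu)^2\ell_r. \tag{A.6}$$

For $\alpha<1$, take $\Delta=0$. The right side is then bounded. Together with $V_X\le V_I$, this settles that case.

For $\alpha\ge1$, take $\Delta(u)=\varepsilon\Delta_0(u/\varepsilon)$, where $\Delta_0(y)$ is smooth, equals $y$ on $[0,1]$ and vanishes on $[2,\infty)$. Then

$$B_\Delta=O(\varepsilon+\varepsilon^3/\theta^2)=O(\varepsilon^{1-\alpha}).$$

If $\alpha>1$, then $\ell_r=O(\kappa_r\varepsilon^{1-\alpha})$, so $1/V_X(c)=O(\varepsilon^{1-\alpha})$. If $\alpha=1$, then $\ell_r/\log(1/\varepsilon)$ tends to $\kappa_r$ and is bounded by a constant times $\kappa_r$ for small $\varepsilon$. Dominated convergence in (A.6) gives $1/V_X(c)\le\{q+o(1)\}\log(1/\varepsilon)$.

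*Upper bounds.* Fix $M>0$, and put

$$\chi=I(\max_r|\eta_r|\le M),\qquad\rho_r=\chi\kappa_r(z_r-\mu),\qquad q_M=E\{\chi q(\eta)\}.$$

Choose $u_0>0$ such that all $\bar G_r(u_0)\ge1/2$ when $\chi=1$. For a nonzero Lipschitz function $h\ge0$ supported in $[0,u_0]$, take

$$\omega_r=\frac{\rho_rh}{q_M\,(h,1)}.$$

By (A.4), $w_r=\omega_r/\bar G_r$ is calibrated. Since $\sum_r\rho_r=0$, equations (A.3) and (A.5) and Lemma A.1(a) give

$$V_X(c)\le\frac{1}{q_M^2(h,1)^2}\,E\sum_r\rho_r^2\Big\{\frac{\pi^2\theta^2}{6}\|h'-h\|^2+\int_0^{u_0}h^2\frac{G_r}{\bar G_r}e^{-u}du\Big\}.$$

For $\alpha>1$, use $h=(1-u/\varepsilon)_+$. Then $(h,1)\asymp\varepsilon$ and both terms in braces are $O(\varepsilon^{\alpha+1})$. Thus $V_X(c)=O(\varepsilon^{\alpha-1})$, which completes (ii).

For $\alpha=1$, use $h=\{(u+\varepsilon)^{-1}-(u_0+\varepsilon)^{-1}\}_+$. Then $(h,1)\sim\log(1/\varepsilon)$. The first term in braces is $O(\theta^2\varepsilon^{-3})=O(1)$. The second is $\{\kappa_r^{-1}+o(1)\}\log(1/\varepsilon)$, uniformly on $\chi=1$. Hence

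$$\limsup_{\theta\to0}V_X(c)\log(1/\varepsilon)\le1/q_M.$$

Letting $M\to\infty$ and using $\log(1/\varepsilon)=\frac23\log(1/\theta)$ proves (i). ∎

**Proof of Theorem 2.2.** For the weight (3.1), $(w_r,1)=\int ug_r(u)e^{-u}du$. By (A.4),

$$\langle w,\zeta^{b,a}\rangle=\frac{c^Tb}{\nu}E\int u^2(|R(u)|-1)_+e^{-u}du=c^Tb,$$

so $w$ is calibrated. Given $(X,C)$, we have $\psi(w)=\sum_rf_r(T_r^*)$ with $f_r=Lw_r$. Here $f_r'=-g_r$, and $\sum_rf_r=0$ because $\sum_rg_r=0$. By (A.3) and Lemma A.1(a),

$$E\psi(w)^2\le\frac{\pi^2\theta^2}{6}E\sum_r\|g_r\|^2=\frac{\pi^2\theta^2}{6\nu}.$$

For lower bounds we use two facts. First, a family of positive densities that is continuously differentiable in its parameter, with finite continuous Fisher information, is differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6). Second, this property passes to any statistic, whose score is the conditional expectation of the original score (Le Cam and Yang, 1988).

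The density $p$ of (2.2) satisfies

$$\partial_r\log p(u)=\frac{1-mp_r(u)}\theta-p_r(u),\qquad p_r(u)=\frac{e^{u_r/\theta}}{\sum_le^{u_l/\theta}-m+1}\in(0,1]. \tag{A.7}$$

Consider the submodel $\beta+t\Sigma^{-1}c$, with everything else fixed. The derivative of $c^T\beta$ along it is one. By (A.7), its complete-data information is finite and constant in $t$.

With $N_\theta=\sum_r\delta_r$, the observed likelihood is proportional to

$$\prod_r\exp\{\delta_r(\eta_r+Z_r^*/\theta)\}\Big(\sum_re^{Z_r^*/\theta}-m+1\Big)^{-\theta-N_\theta}.$$

Its score is $S=\theta^{-1}\sum_rz_rY_r$, where

$$Y_r=\theta\delta_r+Z_r^*\{\delta_r-(\theta+N_\theta)p_r(Z^*)\}.$$

The $Y_r$ are independent of the $z_l$, so $\theta^2ES^2=\sum_rEY_r^2$.

By (A.2), $Y_r\to0$ for $r\notin R(U)$, while for $r\in R(U)$,

$$Y_r\to U\Big(1-\frac{N\xi_r}{\sum_{l\in R(U)}\xi_l}\Big).$$

The $Y_r^2$ are uniformly integrable, since $|Y_r|\le1+(m+2)T_r^*$ for $\theta\le1$. The ratios $\xi_r/\sum_{l\in R(U)}\xi_l$ are uniform on the simplex, each with mean $1/N$ and variance $(N-1)/\{N^2(N+1)\}$. Thus $\theta^2ES^2\to\nu_*$, which is the lower bound. The last assertion follows from $\nu_*\le m\nu/(m+1)$. ∎

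**Proof of Theorem 2.3.**

*Step 1: a bound uniform in $\theta$.* For $\Delta$ as in (A.1), put

$$\mathcal A\Delta=\sum_r\{\Delta'(T_r^*)+\Delta(T_r^*)\partial_r\log p(T^*)\}.$$

This is the score for a common transformation of all the standardized times. We claim that

$$\{E(\mathcal A\Delta)^2\}^{1/2}\le B_m\|\Delta'\|, \tag{A.8}$$

with $B_m$ depending only on $m$. Writing $p_r=p_r(T^*)$, (A.7) shows that $\mathcal A\Delta$ equals

$$\sum_r\{\Delta'(T_r^*)-p_r\Delta(T_r^*)\}+\sum_r\frac{\Delta(T_r^*)-\Delta(T_1^*)}{\theta}(1-mp_r)+\frac{m\Delta(T_1^*)}\theta\Big(1-\sum_rp_r\Big).$$

The first sum is controlled by (A.1). The second is controlled by Lemma A.1(a), since $E\{\Delta(T_r^*)-\Delta(T_1^*)\}^2\le2\mathcal E(\Delta)$. For the last term, note that $|1-\sum_rp_r|\le(m-1)e^{-T_1^*/\theta}$ and $\Delta(u)^2\le ue^u\|\Delta'\|^2$. The latter gives

$$E\{\Delta(T_1^*)^2e^{-2T_1^*/\theta}\}\le\theta^2\|\Delta'\|^2/4.$$

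This proves (A.8).

*Step 2: a submodel that stretches $\beta$.* Fix $\gamma$ and put $s=L(\log u-\gamma)$. Let $s_0$ have mean zero and be the sum of a constant and a smooth function with compact support. Define

$$k(u_1,\dots,u_m)=\frac1m\sum_rs_0(u_r),\qquad\bar k(u)=E\{k(T^*)\mid T_1^*=u\},\qquad B(u)=e^u\int_u^\infty\bar k(v)e^{-v}dv.$$

Then $B(0)=0$ and $B'=B-\bar k$. For fixed $\theta$, (A.7) shows that $\bar k$ has a bounded continuous derivative. Hence $B$, $B'$ and $B''$ are bounded and continuous.

For small $|t|$, the density $(1+tk)p$ has marginal cumulative hazard $H_t(u)=u-\log\{1+tB(u)\}$, with $1/2\le H_t'\le2$. Draw $\tilde T$ from this density, independently of $(X,C)$, and define $T_r$ by

$$\tilde T_r=\Phi_t\{\Lambda_{j(r)}(T_r)e^{\eta_r}\},\qquad\Phi_t(u)=H_t^{-1}\{e^{-t(1+\gamma)}u^{1+t}\}.$$

The cumulative hazard of $T_r$ is then exactly $e^{-t(1+\gamma)}\Lambda_{j(r)}^{1+t}e^{(1+t)\eta_r}$. This is model (2.1) with coefficient $(1+t)\beta$. Its marginal scores correspond to $b=\beta$ and $\zeta_r=\log u-\gamma$.

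On the original standardized scale, the joint density is $\{(1+tk)p\}(\Phi_tu)\prod_r\Phi_t'(u_r)$, which is positive and continuously differentiable in $t$. Expressed in terms of $\tilde T$, its score is continuous in $t$ and bounded by a constant times $\sum_r(1+\tilde T_r)(1+|\log\tilde T_r|)$. The information is therefore finite and continuous, and the submodel is differentiable in quadratic mean.

At $t=0$ its complete-data score is

$$S_\theta=k(T^*)+\mathcal A\Delta,\qquad\Delta(u)=u(\log u-1-\gamma)+B(u).$$

Since $\Delta'-\Delta=s-\bar k$, (A.1) and (A.8) give

$$[E\{S_\theta-k(T^*)\}^2]^{1/2}\le B_m\|s-\bar k\|. \tag{A.9}$$

Taking $s_0=0$ and $\gamma=0$ leaves the copula unchanged and bounds the information by $B_m^2\|\log u\|^2$. This proves (i).

*Step 3: the lower bound in (ii).* Let $\gamma$ be the minimizer in (2.5), and choose $s_0$ with $\|s-s_0\|\le\varepsilon$. By (A.2), $k(T^*)\to s_0(U)$ in mean square and $\|\bar k-s_0\|\to0$. Hence (A.9) gives

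$$\limsup_{\theta\to0}[E\{S_\theta-s(U)\}^2]^{1/2}\le(1+B_m)\varepsilon.$$

Let $O=(X,C,Z,\delta)$, and let $F_\theta$ be the event that no failure is observed. On $F_\theta$, the data are a function of $(X,C)$. Jensen's inequality on the complement yields

$$E[E\{s(U)\mid O\}^2]\le E\{s(U)^2I(F_\theta^c)\}+E\frac{[E\{s(U)I(F_\theta)\mid X,C\}]^2}{P(F_\theta\mid X,C)}.$$

Put $\bar C=\max_rC_r^*$. By (A.2), $I(F_\theta)\to I(U>\bar C)$ almost surely. The ratio above is bounded by $\|s\|^2$, so dominated convergence applies.

The limit of the right side is the second moment of the conditional expectation of $s(U)$ given $\bar C$ and the observation of $U$ censored at $\bar C$. That conditional expectation is the martingale integral of $\log u-\gamma$ stopped at $\bar C$. Its second moment is

$$E\int_0^{\bar C}(\log u-\gamma)^2e^{-u}du=I_W.$$

Conditional expectation is a contraction, so the observed information has upper limit at most $\{I_W^{1/2}+(1+B_m)\varepsilon\}^2$. Letting $\varepsilon\to0$ gives $\liminf V_*(c)\ge(c^T\beta)^2/I_W$.

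*Step 4: the scores that within-cluster comparisons miss.* The space $\mathcal H$ does not depend on $\theta$. Let $\mathcal T$ be its subspace of all $\zeta^{b,a}$. It is closed, being the sum of a finite-dimensional space and the closed space $\{\zeta^{0,a}\}$. Let $\Pi$ be the orthogonal projection onto $\mathcal T$.

If $\zeta^{b,a}=0$, then $b^Tx=-a_j(t)$ for almost all $x$ and $t<\tau_j$, which forces $b=0$. Thus $c^Tb$ is a continuous linear functional on $\mathcal T$. Let $w^0\in\mathcal T$ represent it. A weight $w$ is calibrated exactly when $\Pi w=w^0$.

Let $\mathcal H_0$ consist of the weights with $\sum_{r\in R(u)}w_r(u)=0$. Its orthogonal complement consists of the weights that are equal across $r\in R(u)$. We claim that

$$\mathcal T\cap\mathcal H_0^\perp=\operatorname{span}\{1,\log u\}. \tag{A.10}$$

Both functions belong to the left side, with $b=0$ and $b=\beta$ respectively.

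Conversely, suppose $\zeta_r^{b,a}=\zeta_l^{b,a}$ almost everywhere on $u\le C_r^*\wedge C_l^*$, for all $r\ne l$. Write $b=\lambda\beta+b_1$ with $b_1^T\Sigma\beta=0$. The normal variable $b_1^T(x_r-x_l)$ is independent of $(\eta,C)$, yet equals a function of $(u,\eta,C)$ on this set. Hence $b_1=0$.

Substituting $t=ue^{-\eta_r}$ and $t'=ue^{-\eta_l}$ now gives

$$a_{j(r)}(t)-\lambda\log t=a_{j(l)}(t')-\lambda\log t'.$$

Because $(\eta_r,\eta_l)$ has a positive density, this holds for almost every $(t,t')\in(0,\tau_{j(r)})\times(0,\tau_{j(l)})$. Both sides are therefore one constant, and (A.10) follows.

*Step 5: the upper bound in (ii).* With $\gamma$ as in Step 3, define

$$w_r^1(u)=\frac{c^T\beta}{I_W}\,\frac{\log u-\gamma}{|R(u)|},\qquad r\in R(u).$$

Then $\langle w^1,1\rangle=0$ and $\langle w^1,\log u\rangle=c^T\beta$, and the same identities hold for $w^0$. So $w^0-\Pi w^1$ is orthogonal to the space (A.10). That space is the orthogonal complement of $\Pi\mathcal H_0$ within $\mathcal T$. Hence $w^0-\Pi w^1$ lies in the closure of $\Pi\mathcal H_0$.

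Choose $w^2\in\mathcal H_0$ such that $w^3=w^0-\Pi w^1-\Pi w^2$ has norm at most $\varepsilon$. The weight $w=w^1+w^2+w^3$ is calibrated and does not depend on $\theta$.

Apply (A.3) conditionally on $(X,C)$. Lemma A.1(a) and dominated convergence give

$$\lim_{\theta\to0}E\psi(w)^2=E\int\Big\{\sum_{r\in R(u)}w_r(u)\Big\}^2e^{-u}du.$$

The term $w^2$ drops out of the inner sum, so the right side is at most $(|c^T\beta|I_W^{-1/2}+m^{1/2}\varepsilon)^2$. Letting $\varepsilon\to0$ gives $\limsup V_C(c)\le(c^T\beta)^2/I_W$. Together with Step 3 and $V_*\le V_C$, this proves (ii). ∎
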